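# Mesh-Independent Complexity of a Reweighted Primal-Dual Method for Degenerate Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of primal-dual steps needed to solve discretized linear-quadratic control problems with pointwise bounds on states and controls. We assume a strongly convex cost, bounded data and a Slater point, uniformly in the mesh. Linear independence, strict complementarity and regularity of the active sets are not assumed. The method is a stabilized interior-point method in which each bound has its own barrier parameter. It reaches accuracy $\varepsilon$ in $O(D(\varepsilon)^{1/2}\log^5(1/\varepsilon))$ iterations on every mesh, where $D(\varepsilon)$ is an effective dimension of the control-to-state map. For the finite-difference Poisson equation on a cube of dimension $d\le3$, the count is $\varepsilon^{-d/8}$ up to logarithms for distributed control. It is polylogarithmic when the state bounds are separated from the controls and the boundary. For a scalar differential equation of any order, with state bounds but no control bounds, we prove that longer steps are safe and that $O(\log^6(1/\varepsilon))$ iterations suffice. Constraint violation is measured in the mean, or in the maximum norm if the state bounds are Hölder continuous.

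**Key words.** Degeneracy, Interior-Point Methods, State Constraints, Mesh Independence.

**AMS subject classifications.** 90C51, 90C20, 49M15

## 1. Introduction

We consider the problem

$$\min\ f(u)=\tfrac12\|u\|^2+\tfrac12\langle u,Ku\rangle+\langle q_U,u\rangle,\quad\text{subject to } Su+q_Y\ge0,\ \ u^-\le u\le u^+, \tag{1.1}$$

where $u$ is a discretized control, $S$ maps it to the constrained state values, and $K$ is positive semidefinite.

Vicente and Wright [19] singled out problems with both kinds of bounds as a natural source of degeneracy, since the active bounds can outnumber the controls. They showed that a stabilized primal-dual method is locally quadratically convergent under the Mangasarian-Fromovitz constraint qualification (MFCQ), strict complementarity and second-order sufficiency. Their neighborhood of convergence depends on the complementarity margin and on the smallest nonzero singular value of the active Jacobian. Both can tend to zero as the mesh is refined. This leaves open how many primal-dual steps such a problem requires *uniformly in the mesh*.

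Classical interior-point theory gives a count proportional to the square root of the number of bounds. Hintermüller and Kunisch [10] obtain superlinear convergence in function space for each fixed regularization of the state constraint. Schiela [18] proves convergence of a barrier method in function space, and complexity estimates in that setting are given by Kruse and Ulbrich [12] and by Azmi and De Marchi [2]. As far as we know, none of these analyses gives a polylogarithmic count for the unregularized problem. Active-set methods can be mesh dependent even for obstacle problems [16]. Banded problems can be solved in nearly linear time [8], but with an iteration count that grows with the mesh. Smoothing followed by an accelerated gradient method [15] takes about $\varepsilon^{-1/2}$ steps.

We show that a suitably weighted primal-dual method is governed by the smoothing properties of $S$. Let $e_r$ be the smallest $L^2\to L^\infty$ norm of $S$ on a subspace of codimension at most $r$, and put

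$$D(\varepsilon)=\min_{r\ge0}\ \bigl(1+r+e_r^2/\varepsilon\bigr). \tag{1.2}$$

With bounded data and a quantitative form of MFCQ, the method needs $O(D(\varepsilon)^{1/2}\log^5(1/\varepsilon))$ iterations (Theorem 4.5). It does not need to know $D$, $e_r$ or a Slater point.

Our second result (Theorem 5.3) removes the factor $D^{1/2}$ for a scalar state constraint of any order in one variable, when the control is unbounded. The obstacles may be arbitrarily rough. Such constraints can have infinitely many contact points even for smooth data [17], and $D(\varepsilon)$ grows like a power of $1/\varepsilon$ for them.

For the finite-difference problems specified in Corollary 4.6 and Section 5, the counts are as follows.

| Problem | Control bounds | Iterations on every mesh |
|---|---|---|
| Poisson, distributed control, $d\le3$ | allowed | $O(\varepsilon^{-d/8}\log^5(1/\varepsilon))$ |
| Poisson, interior state bounds away from the control | allowed | $O(\log^{5+d/2}(1/\varepsilon))$ |
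| Scalar ordinary differential equation of any order | none | $O(\log^6(1/\varepsilon))$ |

The closest earlier work is that of Lee and Sidford [14], who solve linear programs in about $\sqrt{\text{rank}}$ iterations, and its primal-dual variant by van den Brand, Lee, Sidford and Song [5]. From them we take the use of leverage scores as barrier weights, the mixing of a maximum norm with a weighted Euclidean norm, and the trigonometric barrier. Regularized leverage scores are familiar from kernel regression [1].

In (1.1) the rank grows with the mesh, and three further ideas are needed:

- Weights on the controls and on the states are arranged in a triangular pattern that keeps them stable.
- A diagonal stabilization, in the spirit of [19], removes even logarithmic dependence on the mesh.
- In one dimension, the primal-dual inverse decays exponentially in a distance measured by the weights themselves.

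Section 2 gives the assumptions and Section 3 the method. Sections 4 and 5 prove the two theorems, and Section 6 discusses their limits.

## 2. Assumptions and Notation

Controls and state constraints are indexed by disjoint finite sets $U$ and $Y$. Each index has a quadrature mass $m_i>0$, and the masses sum to one on each set. We write
$$\textstyle\int z=\sum_i m_iz_i,\qquad \langle z,z'\rangle=\int zz',\qquad \|z\|^2=\int z^2,\qquad \|z\|_a^2=\int az^2 .$$
Products and functions of vectors act componentwise, and $z_-=\max(-z,0)$. A vector also denotes the corresponding diagonal operator. Adjoints refer to $\langle\cdot,\cdot\rangle$, and *matrix entries always refer to the orthonormalized coordinate basis*.

After a translation we have $u_i^-\le0\le u_i^+$. We require $u_i^-<u_i^+$ and allow infinite values. Two-sided state bounds give two rows of $S$. The following assumptions involve one constant $\kappa\ge1$.

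**A.1** $K=K^*\succeq0$. The operators $S$, $S^*$, $K$ have norm at most $\kappa$ from $\|\cdot\|$ to $\|\cdot\|_\infty$, and $q=(q_U,q_Y)$ satisfies $\|q\|_\infty\le\kappa$.

**A.2** Some $\bar u\in[u^-,u^+]$ satisfies $\|\bar u\|\le\kappa$ and $S\bar u+q_Y\ge1/\kappa$.

A.2 is a quantitative form of MFCQ. Under these assumptions (1.1) has a unique solution $u^*$, whose norm is bounded in terms of $\kappa$. Its value is denoted by $f^*$. A third assumption is used only to convert mean violation into maximum violation.

**A.3** For all $u$, $\ \|(Su+q_Y)_-\|_\infty\le\kappa(1+\|u\|)\bigl(\int(Su+q_Y)_-\bigr)^{1/\kappa}$.

A.3 holds, for a suitable $\kappa$, if $Su+q_Y$ has a Hölder norm of size $O(1+\|u\|)$ and balls centered at nodes have mass bounded below by a fixed power of their radius. Indeed, half of the largest violation then persists on a ball whose radius is a power of that violation; compare [11].

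The letter $c$ denotes positive constants depending only on $\kappa$. In Section 5 they may also depend on the order of the equation.

Put $x=(u,\lambda)$, where $\lambda$ is the multiplier of the state constraints. The component $x_i$ ranges over $J_i=(u_i^-,u_i^+)$ for $i\in U$ and over $J_i=(0,\infty)$ for $i\in Y$. We use the barriers

- $\phi_i=0$ if $J_i=\mathbb R$;
- $\phi_i=-\log(\text{distance to the endpoint})$ on a half-line;
- $\phi_i(x)=-\log\sin\bigl(\pi(x-u_i^-)/|J_i|\bigr)$ on a bounded interval.

In every case $\phi''=\phi'^2+\pi^2/|J|^2$. With $\chi=(\phi'')^{1/2}$, this gives

$$|\phi'|\le\chi,\qquad \phi'''=2\phi'\phi''. \tag{2.1}$$

If $\phi\ne0$, then $1/\chi$ is 1-Lipschitz. Hence a step with $|\chi\Delta x|\le1/2$ stays in $J$ and changes $\chi$ by a factor $1+O(|\chi\Delta x|)$. For $\bar x$ in the closure of $J$,

$$\phi'(x)(x-\bar x)\ge-1,\qquad \chi(x)|x-\bar x|\le\phi'(x)(x-\bar x)+6. \tag{2.2}$$

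The first inequality holds because $e^{-\phi}$ is concave and nonnegative. The second follows from the first and $\chi\le|\phi'|+\pi/|J|$.

## 3. Reweighting the Primal-Dual Method

For a stabilization parameter $t>0$, let $\tau=1+t$ on $U$ and $\tau=t$ on $Y$. For a vector $v>0$ of barrier parameters, the perturbed optimality conditions are $F=0$, where

$$F(x;v,t)=\tau x+Nx+q+v\phi'(x),\qquad N=\begin{bmatrix}K&-S^*\\ S&0\end{bmatrix}. \tag{3.1}$$

The Jacobian is $1/C+N$, with $C=1/(\tau+v\phi''(x))$. As in [19], the stabilization keeps the diagonal away from zero and lets constraints be slightly violated.

Fix a final value $\delta\in(0,1/4]$ of $t$, and set
$$\alpha=1/\log_2(1/\delta),\qquad A=c_1/\alpha,\qquad \hat C=C^{1-\alpha},$$
where $c_1$ is a large constant. For $t\ge\delta$ we have $C\le1/\delta$, and $\delta^\alpha=1/2$. Therefore

$$C/2\le\hat C\le2(C+\delta),\qquad \hat C_U\le1. \tag{3.2}$$

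Write $\Pi(T)=T(I+T)^{-1}$ and define
$$B=\hat C_Y^{1/2}S,\qquad \tilde B=B\hat C_U^{1/2},\qquad P=\Pi(BB^*),\qquad Q=\Pi(\tilde B^*\tilde B).$$
The weights are

$$w_i=1+P_{ii}/m_i\ \ (i\in Y),\qquad w_i=1+A^{-2}Q_{ii}/m_i\ \ (i\in U),\qquad W=\textstyle\int w. \tag{3.3}$$

Since $\Pi$ is operator monotone and $\hat C_U\le1$,

$$\Pi(\tilde B\tilde B^*)\preceq P,\qquad \operatorname{tr}Q\le\operatorname{tr}P. \tag{3.4}$$

**Algorithm 3.1 (Reweighted Primal-Dual Method).**

Choose $0<\delta\le\varepsilon\le1/4$. Set $t=A^{10}$, $\mu=\mu_0$ and $v_i=\mu_0$, where $\mu_0$ is the constant of Lemma 4.1. Let $x_i\in J_i$ solve the scalar equation $\tau_ix_i+\mu_0\phi_i'(x_i)=0$. Then repeat:

1. Compute $w$ and $W$ from (3.3). If $t=\delta$ and $\mu W\le\varepsilon$, stop.
2. Set $\beta=A^{-4}W^{-1/2}$.
3. If $t>\delta$ (Phase I), set $t^+=\max(\delta,e^{-\beta}t)$ and $\mu^+=\mu$. Otherwise (Phase II), set $t^+=\delta$ and $\mu^+=e^{-\beta}\mu$.
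4. Set $v^+=\mu^+w$ and solve
$$\bigl(\tau^++v\phi''(x)+N\bigr)\Delta x=-F(x;v^+,t^+). \tag{3.5}$$
5. Replace $(x,v,t,\mu)$ by $(x+\Delta x,v^+,t^+,\mu^+)$.

When states and adjoint states are kept as unknowns, (3.5) is the usual sparse primal-dual system with modified diagonal blocks. The weights require the diagonals of $S(I+S^*\hat C_YS)^{-1}S^*$ and $(\hat C_U^{-1}+S^*\hat C_YS)^{-1}$. These are parts of the diagonals of the inverses of two more matrices of that kind, and can be obtained from their sparse factors [9]. Thus an iteration uses three factorizations.

## 4. Convergence of the Reweighted Method

We measure an iterate by
$$\xi=\log\frac{v}{\mu w},\qquad \rho=(C/v)^{1/2}F(x;v,t),$$
in the norm
$$|||z|||=\max\bigl\{\|z_U\|_\infty,\ A\|z_Y\|_\infty,\ A^2\|z\|_w\bigr\}.$$
We will show that, for a constant $c_2$, every iterate satisfies

$$|||\xi|||\le A^{-1},\qquad |||\rho|||\le c_2A^{-2}. \tag{4.1}$$

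The generic constants $c$ do not depend on $c_1$ or $c_2$. Lemma 4.1 draws the consequences of (4.1). Lemmas 4.2 and 4.3 estimate the weights and the step, and Lemma 4.4 shows that (4.1) is preserved.

**Lemma 4.1.** *Let A.1 and A.2 hold. There is $\mu_0\in(0,1]$, depending only on $\kappa$, such that if $\mu\le\mu_0$, $t\ge\delta$ and $\|\xi\|_\infty,\|\rho\|_\infty\le1/2$, then*

$$\|x\|_\tau+\textstyle\int\lambda\le c,\qquad tx_i^2\le8v_i+c\quad(i\in U), \tag{4.2}$$
$$W\le c\,(1+r+e_r\mu^{-1/2})\quad\text{for all } r\ge0, \tag{4.3}$$
$$f(u)\le f^*+8\mu W+ct,\qquad Su+q_Y\ge-2t\lambda. \tag{4.4}$$

*Proof.* **(A) An approximate variational inequality.** The bound on $\rho$ gives $|F|\le\frac12(v\tau)^{1/2}+\frac12v\chi$. Using (2.2), we obtain componentwise

$$(\tau x+Nx+q)(x-\bar x)=(F-v\phi')(x-\bar x)\le4v+\tfrac14\tau(x-\bar x)^2 \tag{4.5}$$

whenever each $\bar x_i$ is in the closure of $J_i$. Take $\bar x=(\tilde u,0)$ with $\tilde u\in[u^-,u^+]$ and integrate. The left side becomes
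$$\langle\nabla f(u)+tu,\,u-\tilde u\rangle+t\|\lambda\|^2+\langle\lambda,S\tilde u+q_Y\rangle .$$
Strong convexity of $f+\frac t2\|\cdot\|^2$ and the bound $\int v\le2\mu W$ now give

$$f(u)-f(\tilde u)+\tfrac14\|x-\bar x\|_\tau^2+\langle\lambda,S\tilde u+q_Y\rangle\le8\mu W+\tfrac t2\|\tilde u\|^2. \tag{4.6}$$

The choice $\tilde u=u^*$ proves the first part of (4.4). On $Y$ we have $Su+q_Y=F-t\lambda+v/\lambda$ and $|F|\le\frac14t\lambda+\frac34v/\lambda$. This proves the second part.

**(B) The total weight.** Let $E$ be the orthogonal projector onto a subspace attaining $e_r$. The operator $P-\Pi(BEB^*)$ lies between $0$ and $I$ and has rank at most $r$. Moreover,
$$\Pi(BEB^*)_{ii}\le(BEB^*)_{ii}\le m_i\hat C_ie_r^2 .$$
Hence $w\le1+z+\hat Ce_r^2$ on $Y$, for some $z\ge0$ with $\int z\le r$.

On $Y$ we also have $C\le\lambda^2/v\le2\lambda^2/(\mu w)$. By (3.2) and $e_r\le\kappa$,
$$w\le c+z+\frac{4e_r^2\lambda^2}{\mu w},\qquad\text{so}\qquad w\le c+z+\frac{2e_r\lambda}{\sqrt\mu}.$$
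By (3.4), the total weight on $U$ is at most that on $Y$. Thus

$$W\le c\bigl(1+r+e_r\mu^{-1/2}\textstyle\int\lambda\bigr). \tag{4.7}$$

**(C) Closing the estimates.** If $t\ge1$, then $\hat C\le1$ and so $W\le c$. In this case (4.6) with $\tilde u=0$ gives $\|x\|_\tau^2\le c(1+\|x\|_\tau)$, and $\int\lambda\le\|x\|_\tau$.

If $t\le1$, then (4.6) with $\tilde u=\bar u$ gives $\|x\|_\tau^2+\int\lambda\le c(1+\mu W)$. Substitution in (4.7) with $r=0$ yields $W\le c\mu^{-1/2}+c\mu^{1/2}W$. Choose $\mu_0$ so that the last term is at most $W/2$. Then $\mu W\le c$.

In both cases the first bound of (4.2) follows, and (4.7) becomes (4.3).

Finally, (4.5) with $\bar x_i=0$ gives $\tau_ix_i^2\le8v_i+2(Nx+q)_i^2/\tau_i$. On $U$ we have $\tau_i=1+t$ and $|(Nx+q)_i|\le c(1+\|x\|)$. Since $t\|x\|^2\le c$, the second bound of (4.2) follows. □

The next lemma shows that the weights do not amplify a relative change in $\hat C$, apart from a small loss.

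**Lemma 4.2.** *Suppose that $\hat C$ is replaced by $\hat Ce^p$, with both vectors at most one on $U$. The new weights $w^+$ satisfy $\|\log(w^+/w)\|_\infty\le2\|p\|_\infty$. If $\|p\|_\infty\le c/A$, then*
$$|||\log(w^+/w)|||\le(1+c/A)\,|||p|||.$$

*Proof.* Scale the rows of a matrix $X$ by $e^{\vartheta p/2}$ and its columns by $e^{\vartheta p'/2}$. Let $H=\Pi(XX^*)$ and $Z=(I+XX^*)^{-1}X$. Differentiating $H=I-(I+XX^*)^{-1}$ in $\vartheta$ gives

$$\dot H_{ii}=H_{ii}p_i-\sum_jH_{ij}^2p_j+\sum_kZ_{ik}^2p'_k. \tag{4.8}$$

The following facts are immediate from $ZZ^*=H-H^2$ and the singular value decomposition:

$$\sum_jH_{ij}^2+\sum_kZ_{ik}^2=H_{ii},\qquad \sum_iZ_{ik}^2\le\Pi(X^*X)_{kk}. \tag{4.9}$$

For the state weights take $X=B$ and $p'=0$. For the control weights take $X=\tilde B^*$ and $p'=p_Y$. Then (4.8) and (4.9) give $|\dot w/w|\le2\|p\|_\infty$, which proves the first claim.

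The matrix $\operatorname{diag}(H_{ii})-(H_{ij}^2)$ is diagonally dominant. By the Schur product theorem, it therefore lies between $0$ and $\operatorname{diag}(H_{ii})$. So the first two terms of (4.8), on $U$ and $Y$ together, contribute at most $\|p\|_w$ to $\|\dot w/w\|_w$. By Cauchy-Schwarz, (4.9) and (3.4), the squared contribution of the last term is
$$\sum_{i\in U}\frac{A^{-4}\bigl(\sum_kZ_{ik}^2p_k\bigr)^2}{m_iw_i}\le A^{-2}\sum_{k\in Y}P_{kk}p_k^2\le A^{-2}\|p\|_w^2 .$$

For the pointwise bounds, $H_{ij}^2\le H_{ii}H_{jj}$ and Cauchy-Schwarz give
$$\sum_jH_{ij}^2|p_j|\le H_{ii}\Bigl(\sum_jH_{jj}p_j^2\Bigr)^{1/2}.$$
Consequently
$$|\dot w_i/w_i|\le|p_i|+\|p\|_w\ \ \text{on } Y,\qquad |\dot w_i/w_i|\le|p_i|+A\|p\|_w+\|p_Y\|_\infty\ \ \text{on } U.$$
Together these bounds give $|||\dot w/w|||\le(1+2/A)|||p|||$. Integrate over $\vartheta\in[0,1]$. By the first claim, the norm changes by a factor of at most $1+c/A$ along the way. □

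**Lemma 4.3.** *Let A.1 hold, let $\|\xi\|_\infty\le1/2$, and put $C'=1/(\tau^++v\phi'')$. Suppose that $z/C'+Nz=(v/C')^{1/2}b$. Define*
$$a=(C'v)^{-1/2}z,\qquad n=(C'/v)^{1/2}Nz,$$
*so that $a+n=b$. Then*
$$\|a-n\|_v\le\|b\|_v,\qquad \|n_Y\|_\infty\le c\|b\|_w,\qquad \|n_U\|_\infty\le cA\|b\|_w.$$

*Proof.* We have $\int v\,a\,n=\langle z,Nz\rangle\ge0$. This gives the first inequality, and also

$$\|z\|_{1/C'}^2+\|Nz\|_{C'}^2\le\|b\|_v^2. \tag{4.10}$$

Since $C\le C'\le2C$, (3.2) gives $C'/4\le\hat C\le2(C'+\delta)$. Moreover $1/C'\ge1$ on $U$ and $1/C'\ge\delta$ on $Y$. Using A.1 and $S^*z_Y=Kz_U-(Nz)_U$, we deduce from (4.10) that
$$\|z_U\|+\|Kz_U\|_\infty+\|Sz_U\|_{\hat C}+\|z_Y\|_{1/\hat C}+\|S^*z_Y\|_{\hat C}\le c\|b\|_v .$$

For any operator $X$ and vector $y$, Cauchy-Schwarz in the metric $I+X^*X$ gives
$$m_i(Xy)_i^2\le\Pi(XX^*)_{ii}\bigl(\|y\|^2+\|Xy\|^2\bigr).$$
Apply this to $(X,y)=(B,z_U)$ and to $(X,y)=(\tilde B^*,\hat C_Y^{-1/2}z_Y)$. We find that $C_i'(Nz)_i^2$ is at most $cw_i\|b\|_v^2$ on $Y$ and at most $cA^2w_i\|b\|_v^2$ on $U$. Divide by $v_i$ and use $v=\mu we^{\xi}$. □

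**Lemma 4.4.** *Let A.1 and A.2 hold. If $c_2$ and then $c_1$ are chosen large enough in terms of $\kappa$, an iteration with any $0<\beta\le A^{-4}W^{-1/2}$ keeps each $x_i$ in $J_i$ and preserves (4.1).*

*Proof.* Take $A\ge c_2$, and put $R=|||\rho|||+A^{-2}$, so that $R\le2/A$. Define
$$g=\log(v^+/v),\qquad \sigma=\phi'(C'v)^{1/2},\qquad \theta=\chi(C'v)^{1/2}.$$
Then $|\sigma|\le\theta\le1$. Since $g=-\xi+\log(\mu^+/\mu)$, we have $|||g|||\le A^{-1}+A^{-2}$.

**(A) The right-hand side.** System (3.5) has the form of Lemma 4.3, with $z=\Delta x$ and $b=-\sigma g+b'$, where
$$b'=-(C'/C)^{1/2}\rho-\sigma(e^g-1-g)+b'',\qquad b''=(t-t^+)\,x\,(C'/v)^{1/2}.$$
The term $b''$ occurs only in Phase I, where $\mu=\mu_0$. There (4.2) and $C'\le2/t$ give $\|b''\|_w+\|b''_U\|_\infty\le c\beta$. On $Y$ we have $\chi x=1$, so $|\theta b''|\le\beta tC'\le2\beta$. Therefore

$$A^2\|b'\|_w+|||\theta b'|||\le cR. \tag{4.11}$$

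**(B) The step.** It follows that $\|b\|_w\le cA^{-3}$. Lemma 4.3 then gives

$$\|n_U\|_\infty+A\|n_Y\|_\infty\le cA^{-2},\qquad \|a\|_w\le cA^{-3}. \tag{4.12}$$

The relative step $\zeta=\chi\Delta x=\theta a=\theta(b-n)$ thus satisfies $|||\zeta|||\le c/A$. In particular, the new point is interior.

**(C) The change in the diagonal.** Wherever $\phi\ne0$, (2.1) shows that $\log(v\phi'')$ changes by $\gamma+O(\zeta^2)$, with $\gamma=g+2\sigma a$. We use two expressions for $\gamma$:
$$\gamma=(1-2\sigma^2)g+2\sigma(b'-n)=(1-\sigma^2)g+\sigma(a-n)+\sigma b'.$$
The first, with (4.11) and (4.12), bounds the two maximum norms in $|||\gamma|||$ by $|||g|||+cR$. For the second, Cauchy-Schwarz and Lemma 4.3 give
$$\|(1-\sigma^2)g+\sigma(a-n)\|_v^2\le\textstyle\int v(1-\sigma^2)g^2+\|b\|_v^2\le(\|g\|_v+\|b'\|_v)^2 .$$
Hence $\|\gamma\|_v\le\|g\|_v+2\|b'\|_v$. Since $\|\xi\|_\infty\le1/A$, we conclude that $|||\gamma|||\le A^{-1}+cR$.

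The vector $\log\tau$ changes by at most $\beta$, so $|\log(C^+/C)|\le\beta+|\gamma|+c\zeta^2$. Thus $p=\log(\hat C^+/\hat C)$ satisfies

$$|||p|||\le(1-\alpha)(A^{-1}+cR). \tag{4.13}$$

**(D) The new errors.** By Lemma 4.2, the old and new norms agree within a factor $1+c/A$. From (3.5),
$$F^+=v^+\bigl(\phi'(x+\Delta x)-\phi'(x)\bigr)-v\phi''(x)\Delta x .$$
Hence $|\rho^+|\le c(|g|+|\zeta|)|\zeta|$, and $|||\rho^+|||\le cA^{-2}$ in the new norm. This fixes $c_2$.

Next, $\xi^+=\log(w/w^+)$. Lemma 4.2 and (4.13) give, in the new norm,
$$|||\xi^+|||\le A^{-1}\bigl(1-\alpha+c(1+c_2)/A\bigr).$$
This is at most $A^{-1}$ once $c_1=\alpha A\ge c(1+c_2)$. □

**Theorem 4.5.** *Let A.1 and A.2 hold, and choose $\mu_0$ and $c_1$ as above. Algorithm 3.1 stops after at most*
$$c\,D(\varepsilon)^{1/2}\log^5(1/\delta)$$
*iterations. The final control lies in $[u^-,u^+]$ and satisfies*
$$f(u)\le f^*+c\varepsilon,\qquad \textstyle\int(Su+q_Y)_-\le c\delta.$$
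*If A.3 also holds and $\delta=\varepsilon^\kappa$, then*
$$\|(Su+q_Y)_-\|_\infty\le c\varepsilon,\qquad \|u-u^*\|^2\le c\varepsilon.$$
*All constants depend only on $\kappa$.*

*Proof.* At the initial point, (2.2) gives $\tau x^2\le\mu_0$. Hence $F=Nx+q$ is bounded by $c$ in each component. Also $C\le A^{-10}$ and $\hat C\le A^{-5}$, so $|\rho|+|w-1|\le cA^{-5}$. Thus (4.1) holds initially for large $c_1$, and Lemma 4.4 shows that it holds throughout.

In Phase I, (4.3) gives $W\le c$. This phase therefore takes at most $cA^4\log(A^{10}/\delta)$ steps.

At a nonterminal iterate of Phase II we have $\mu W>\varepsilon$. Then (4.3) yields
$$W\le c\bigl(1+r+e_r(W/\varepsilon)^{1/2}\bigr)\quad\text{for every } r,$$
so $W\le cD(\varepsilon)$. With $r=0$, (4.3) also gives $\varepsilon<\mu W\le c\sqrt\mu$. Hence Phase II takes at most $cA^4D(\varepsilon)^{1/2}\log(1/\varepsilon)$ steps. Since $c_1$ depends only on $\kappa$, the stated count follows.

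The first two error bounds follow from (4.2) and (4.4), and the third from A.3. For the last, let $\eta=\kappa\|(Su+q_Y)_-\|_\infty$. The control $u'=(u+\eta\bar u)/(1+\eta)$ is feasible, and $\|u'-u\|\le c\varepsilon$. So $\frac12\|u'-u^*\|^2\le f(u')-f^*\le c\varepsilon$. □

We now apply the theorem to the standard finite-difference Dirichlet Laplacian on $\Omega=(0,1)^d$, $d\le3$, with mesh size $h$ and equal masses.

**Corollary 4.6.** *Let fixed Hölder continuous state bounds be imposed at the nodes of a fixed closed box $\Omega_Y$. Suppose that A.2 and the conditions on $K$ and $q$ in A.1 hold uniformly in $h$. Then all four error bounds of Theorem 4.5 are attained within the following numbers of iterations, uniformly in $h$.*

*(a) $O(\varepsilon^{-d/8}\log^5(1/\varepsilon))$, if the control is a source on a fixed closed box $\Omega_U$.*

*(b) $O(\log^{5+d/2}(1/\varepsilon))$, if $\Omega_Y\subset\Omega$ and the control is either the Dirichlet data or a source on a fixed closed box disjoint from $\Omega_Y$.*

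*Proof.* Here constants may also depend on the boxes and the Hölder data.

(a) The normalized discrete sine eigenvectors are uniformly bounded, and the $j$th eigenvalue is comparable to $j^{2/d}$. Cauchy-Schwarz in this expansion bounds $S$ and $S^*$ as in A.1. It also bounds the Hölder norm of exponent $1/4$ of the state, which gives A.3. For controls orthogonal to the first $r$ eigenvectors it gives
$$e_r^2\le c\sum_{j>r}j^{-4/d}\le c\,r^{1-4/d}.$$
Taking $r=\lceil\varepsilon^{-d/4}\rceil$ shows that $D(\varepsilon)\le c\,\varepsilon^{-d/4}$.

(b) The state $y$ is discrete harmonic on a fixed neighborhood of $\Omega_Y$. The discrete Green and Poisson kernels of $S$ are bounded there, and interior difference estimates hold [13]. This gives A.1 and A.3.

To bound $e_r$ we iterate the interior estimate, as in [3]. Choose boxes $\Omega_Y=X_0\subset\dots\subset X_k$ in that neighborhood, with gaps of order $1/k$. On the middle box between $X_j$ and $X_{j+1}$, the Lipschitz constant of $y$ is at most $ck\max_{X_{j+1}}|y|$. Require $y$ to vanish on a net of $O(k^d)$ nodes whose spacing is a small multiple of $1/k$; if the mesh is coarser than this, take all nodes. Then $\max_{X_j}|y|\le\frac12\max_{X_{j+1}}|y|$.

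Hence $e_r\le c2^{-k}$ for some $r=O(k^d)$, and $D(\varepsilon)\le c\log^d(1/\varepsilon)$. □

## 5. State Constraints of Arbitrary Order

The factor $W^{-1/2}$ in the step rule guards against all constraints acting on a single component at once. We now show that this cannot happen for a scalar differential equation.

Let the nodes be $k=1,\dots,1/h$. Extend grid functions by zero for $k\le0$, and put $\partial y_k=(y_k-y_{k-1})/h$. Fix an order $s\ge1$.

**A.4** $U$ is the set of nodes, each of mass $h$, and there are no control bounds. Controls and states correspond one-to-one through
$$u=\sum_{j=0}^sa^{(j)}\partial^jy,\qquad\text{with}\qquad \sum_{j=0}^s\|\partial^jy\|\le\kappa\|u\|.$$
Each $i\in Y$ has a node $k(i)$ with $(Su)_i=\pm y_{k(i)}$, and $\langle u,Ku\rangle=\sum_{j<s}\|b^{(j)}\partial^jy\|^2$. All coefficient vectors are bounded by $\kappa$.

If $a^{(s)}=1$, the coefficients are bounded and $h$ is small, then Gronwall's inequality gives the displayed bound and the operator bounds of A.1.

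Let $G$ denote either $I$ or $(1+\delta)I+K$, and let $\Gamma>0$ be any vector on $Y$. On states we use the inner product
$$[y,y']=\langle u,Gu'\rangle+\sum_{i\in Y}m_i\Gamma_i\,y_{k(i)}y'_{k(i)}.$$
Let $V_i$ represent the functional $y\mapsto(m_i\Gamma_i)^{1/2}(Su)_i$. The Gram matrix of these vectors is
$$H=\Pi(\Gamma^{1/2}SG^{-1}S^*\Gamma^{1/2})\preceq I.$$
For an interval $T$ of nodes, define its *leverage* and its local energy by
$$\Lambda(T)=\sum_{k(i)\in T}H_{ii},\qquad E_T(y)=h\sum_{k\in T}\sum_{j\le s}(\partial^jy_k)^2+\sum_{k(i)\in T}m_i\Gamma_iy_{k(i)}^2 .$$
A single node has leverage at most one, since its vectors $V_i$ are parallel. The inner product is a sum over nodes, and the terms from $T$ total at most $cE_T(y)^{1/2}E_T(y')^{1/2}$ in absolute value. Also, $E_T(y)\le c[y,y]$.

**Lemma 5.1.** *Let A.4 hold. There is a constant $c_3\ge2s+2$ such that, if $\Lambda(T)\ge c_3$ and $\ell=h|T|$, then for all $y$*
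$$\max_T|\partial^jy|\le c\,\ell^{s-j-1/2}E_T(y)^{1/2},\qquad 0\le j<s.$$

*Proof.* The interval has at least $2s+2$ nodes. Among polynomials $\psi$ of degree less than $s$ with $\max_T|\psi|=1$, let $\psi_0$ minimize
$$\ell^{2s-1}\sum_{k(i)\in T}m_i\Gamma_i\psi_{k(i)}^2,$$
and call the minimum $\Theta$. We first construct a linear decomposition

$$y=\psi+y^0\ \text{ on } T,\qquad \deg\psi<s,\qquad |y^0|\le c\,\ell^{s-1/2}|\psi_0|\,E_T(y)^{1/2}. \tag{5.1}$$

Identify nodes with their positions in $[0,1]$. For each complex root $z_j$ of $\psi_0$ in turn, let $\nu_j$ be the nearest unused node of $T$. Add arbitrary nodes until there are $s-1$ distinct ones. Any other node $\nu\in T$ satisfies $|\nu-\nu_j|\le2|\nu-z_j|$. Comparing with a node where $|\psi_0|=1$, we get
$$|\psi_0(\nu)|\ge\prod_j\frac{|\nu-z_j|}{|\nu-z_j|+\ell}\ge\prod_{j=1}^{s-1}\frac{|\nu-\nu_j|}{3\ell}.$$

The remainder at $\nu$ of interpolation at the $\nu_j$ is $y[\nu_1,\dots,\nu_{s-1},\nu]\prod_j(\nu-\nu_j)$. This divided difference is a convex combination of values of $\partial^{s-1}y/(s-1)!$ on $T$; see [4]. It therefore differs from the value at the last node of $T$ by at most $\ell^{1/2}E_T(y)^{1/2}$. Let $\psi$ be the interpolant plus that last value times $\prod_j(\cdot-\nu_j)$. This proves (5.1).

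The states with $\psi=0$ form a subspace of codimension at most $s$. By (5.1), the squared norms of the projections of the $V_i$, $k(i)\in T$, onto this subspace sum to at most $c\Theta$. Since $H\preceq I$, the projections onto its orthogonal complement contribute at most $s$. Thus $\Lambda(T)\le s+c\Theta$, and a large $c_3$ forces $\Theta\ge1$.

The definition of $\Theta$, with $\psi=y-y^0$ and (5.1), now gives
$$\Theta\max_T\psi^2\le c(1+\Theta)\,\ell^{2s-1}E_T(y).$$
Together with (5.1), this proves the case $j=0$.

For $j>0$, subtract from $y$ the polynomial of degree less than $s$ that matches it at the $s$ nodes preceding $T$. Repeated summation of $\partial^sy$ bounds all differences of the remainder as required. The polynomial is then bounded on $T$ by the case $j=0$, and its differences are bounded by scaling. □

**Lemma 5.2.** *Let A.4 hold. Suppose that $y$ is a combination of the $V_i$ with nodes to the left of an interval $T$, and $y'$ a combination of those to its right. Then*
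$$|[y,y']|\le c\,e^{-\Lambda(T)/c}\,[y,y]^{1/2}[y',y']^{1/2}.$$

*Proof.* We may assume $\Lambda(T)\ge c_3+1$. Then $T$ contains $\lfloor\Lambda(T)/(c_3+1)\rfloor$ consecutive intervals, each of leverage at least $c_3$.

Let $T'$ be one of them, of length $\ell$. Choose a cutoff $0\le\eta\le1$ that is zero before $T'$, equals one from the last $s$ nodes of $T'$ onward, and satisfies $|\partial^j\eta|\le c\ell^{-j}$ for $j\le s$. The discrete Leibniz rule and Lemma 5.1 give $E_{T'}(\eta y)\le cE_{T'}(y)$.

The vector $y$ is orthogonal to every state that vanishes to the left of $T$. Hence $[\eta y,\eta y]=[\eta y-y,\eta y]$. Only nodes of $T'$ contribute to the last expression. Therefore the energy of $y$ after $T'$ is at most $cE_{T'}(y)$. The energy of the remaining tail thus decreases by a fixed factor across each interval, and on the last one
$$E_{T'}(y)\le c\,e^{-\Lambda(T)/c}[y,y].$$

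For that interval, $(1-\eta)y$ vanishes to the right of $T$, so $[y,y']=[\eta y,y']$. Cauchy-Schwarz and $[\eta y,\eta y]\le cE_{T'}(y)$ finish the proof. □

**Theorem 5.3.** *Let A.1, A.2 and A.4 hold, and let $c_1$ be large enough in terms of $\kappa$ and $s$. With the step rule $\beta=A^{-5}$, Algorithm 3.1 stops after at most $c\log^6(1/\delta)$ iterations. Its output satisfies the error bounds of Theorem 4.5, the last two under A.3 with $\delta=\varepsilon^\kappa$. The constants depend only on $\kappa$ and $s$.*

*Proof.* In Phase I we have $W\le c\le A^2$, so Lemma 4.4 applies unchanged. The equations on $U$ are linear, so $F_U=0$ after the first step. In Phase II, $C_U$ is constant and $b_U=0$. We therefore need to follow only the components in $Y$, and we do so in a localized norm.

**(A) A localized norm.** Let $M_k=\sum_{k(i)\le k}m_iw_i$ be the weight accumulated up to node $k$. Define
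$$\omega_i^{(k)}=\bigl(1+|M_{k(i)}-M_k|/A\bigr)^{-1},\qquad \|z\|_*=\max_k\|\omega^{(k)}z\|_w,$$
and replace $|||z|||$ by $\max\{A\|z\|_\infty,A^2\|z\|_*\}$. Since $\|z\|_*\le\|z\|_w$, (4.1) holds in this norm when Phase II begins.

Changing each weight by a factor $e^{O(1/A)}$ changes each difference $M_k-M_{k'}$, and hence the norm, by such a factor. Each node carries weight at most two, so

$$\|1\|_*^2\le cA. \tag{5.2}$$

This estimate takes the place of $\|1\|_w^2=W$.

**(B) Decay of the two operators.** Two instances of $H$ occur. The choice $(G,\Gamma)=(I,\hat C_Y)$ gives the operator $P$ that defines the weights. The choice $(G,\Gamma)=((1+\delta)I+K,\,C_Y)$ describes the step: eliminating $z_U$ in Lemma 4.3 gives $v^{1/2}n=Hv^{1/2}b$ on $Y$.

By (3.2), the two inner products are equivalent. In both cases it follows that
$$H_{ii}\le cm_iw_i,\qquad m_iw_i\le c(m_i+H_{ii}).$$

Group consecutive nodes into blocks of weight between one and three, allowing the last block to be lighter. Let $Y_1,Y_2,\dots$ be the corresponding sets of rows. The restriction of $z$ to any block has $w$-norm at most $c\|z\|_*$. The leverage between blocks $j$ and $l$ is at least $|j-l|/c-c$.

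Put $\vartheta_{jl}=ce^{-|j-l|/c}$. For $i\in Y_j$ and $i'\in Y_l$, Lemma 5.2 and $H\preceq I$ give

$$\|H_{Y_jY_l}\|\le\vartheta_{jl},\qquad \|H_{iY_l}\|\le\vartheta_{jl}H_{ii}^{1/2},\qquad |H_{ii'}|\le\vartheta_{jl}(H_{ii}H_{i'i'})^{1/2}. \tag{5.3}$$

**(C) Localized versions of Lemmas 4.2 and 4.3.** We use conjugation by a slowly varying weight, as in [7]. Let $\omega=\omega^{(k)}$. Between blocks $j$ and $l$, $\log\omega$ varies by at most $3(|j-l|+1)/A$. If the blocks of an operator $X$ have norms at most $c\vartheta_{jl}$, the block Schur test gives, for large $A$,

$$\|\omega X\omega^{-1}-X\|\le c\sum_{j\ge0}e^{-j/c}\bigl(e^{6(j+1)/A}-1\bigr)\le c/A. \tag{5.4}$$

We have $v^{1/2}(a-n)=(I-2H)v^{1/2}b$ and $\|I-2H\|\le1$. So (5.4) and the second bound of (5.3) give

$$\|\omega(a-n)\|_v\le(1+c/A)\|\omega b\|_v,\qquad \|n\|_\infty\le c\|b\|_* . \tag{5.5}$$

For the weights, apply (5.4) to the matrix with entries $P_{ii'}^2/(m_iw_im_{i'}w_{i'})^{1/2}$. Its blocks decay by the third bound of (5.3), and diagonal operators commute with $\omega$. The same bound of (5.3) localizes the pointwise estimate in the proof of Lemma 4.2. That proof therefore gives

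$$\|\omega\,\dot w/w\|_w\le(1+c/A)\|\omega p\|_w,\qquad |\dot w_i/w_i|\le|p_i|+c\|p\|_* . \tag{5.6}$$

After integration, the conclusion of Lemma 4.2 holds in the localized norm.

**(D) Conclusion.** By (5.2), the constant vector $\beta$ has localized norm at most $cA^{-5/2}\le A^{-2}$. Hence $|||g|||\le A^{-1}+A^{-2}$, as before.

We can now repeat the proof of Lemma 4.4 on $Y$, with $b''=0$, carrying out each Euclidean estimate separately for each $\omega^{(k)}$. From (5.5) we obtain
$$A\|n\|_\infty\le cA^{-2},\qquad |||\zeta|||\le c/A,\qquad \|\omega\gamma\|_v\le(1+c/A)\bigl(\|\omega g\|_v+2\|\omega b'\|_v\bigr).$$
These give (4.13). Part (D) of that proof, with (5.6), then restores (4.1) after $c_2$ and $c_1$ are enlarged.

On $U$ we have $\rho=0$, and the first claim of Lemma 4.2 gives $|\xi|\le c/A$. Thus Lemma 4.1 applies at every iterate. In particular $\mu W\le c\sqrt\mu$, so the method stops once $\mu\le\varepsilon^2/c$. Both phases take $O(A^5\log(1/\delta))$ steps, and the error bounds follow as in Theorem 4.5. □

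## 6. Discussion

Theorem 4.5 is stronger than what one gets by truncating $S$ and applying a rank-based bound such as that of [14]. Truncation to rank $r$ perturbs the constraints by $e_r$, so it requires $e_r\lesssim\varepsilon$, whereas (1.2) requires only $e_r^2\lesssim r\varepsilon$. For planar distributed control, this is the difference between $\varepsilon^{-1}$ and $\varepsilon^{-1/4}$ iterations, up to logarithms. In Corollary 4.6(b), truncation would also give a polylogarithmic rank; the gain there is that the method works with the original sparse matrices. Theorem 5.3 does not rest on low rank at all.

The results have several limits. Unlike [19], they treat linear state equations and convex quadratic costs only. They assume exact arithmetic, and they describe a short-step method with large powers of the logarithm. For distributed elliptic control the count is still a power of $1/\varepsilon$, and we do not claim that its exponent is optimal. When there are no control bounds, ball acceleration [6] suggests a count near $\varepsilon^{-1/3}$, up to logarithms of the mesh size. That would be slightly better than our $\varepsilon^{-3/8}$ in three dimensions.

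We do not know whether a polylogarithmic count holds for distributed elliptic control, or for equations of high order with both state and control bounds. The proof of Theorem 5.3 uses decay in the distance defined by the weights, together with the linear growth of balls in that distance. We have not established the corresponding properties in either of those settings.
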